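# Resemblance Versus Cosine With One Parabola

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash collides with probability equal to the *resemblance* $\mathcal R$ of two sets, while SimHash is governed by their *cosine* similarity $\mathcal S$. Shrivastava and Li made the two schemes comparable through the inequality $\mathcal S^2\le\mathcal R\le\frac{\mathcal S}{2-\mathcal S}$. They also showed that no continuous function improves either side, and gave a data dependent lower bound.

We give a simpler proof of this whole theorem. Holding the intersection and union sizes fixed freezes $\mathcal R$ and makes $\mathcal S$ depend on a single parabola. Its **endpoints** give one bound and its **vertex** gives the other. The same points are the extremal examples, so tightness needs no separate construction.

## 1 Introduction

Documents and other sparse objects are often stored as sets of features and searched by **locality sensitive hashing (LSH)** [5]. Two standard choices are **MinHash** [1], designed for resemblance, and **SimHash** [2], designed for cosine. Shrivastava and Li [8] showed that on binary data MinHash is an LSH for cosine as well. Their analysis rests on one theorem, which gives the best continuous bounds on resemblance in terms of cosine.

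The two inequalities in that theorem also occur elsewhere. In the classification literature, they say that the Sorgenfrei coefficient $\mathcal S^2$ is at most the Jaccard coefficient $\mathcal R$, and that the Dice coefficient $2\mathcal R/(1+\mathcal R)$ is at most the Ochiai coefficient $\mathcal S$. Warrens [9] orders such coefficients using the inequalities between means; as we recall them, his orderings include both comparisons. Egghe [3] expresses $\mathcal R$ through $\mathcal S$ when the ratio of the norms is fixed, and the equal norm case $\mathcal S=2\mathcal R/(1+\mathcal R)$ is recorded in [4]. Closest to our argument is Kosub's inequality $|A\cap B|\,|A\cup B|\le|A|\,|B|$ [6, Corollary 2], which is equivalent to $\mathcal S^2\le\mathcal R$.

**Our contribution**: We claim only the proof. It lists all pairs of sets with given intersection and union sizes, and reads both inequalities and both tightness claims off that list. It uses no cited result. The theorem was already elementary, so the saving is modest; Section 4 says exactly what it is.

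## 2 Resemblance Versus Cosine

For nonempty sets $W_1,W_2\subseteq\Omega=\{1,\dots,D\}$, write

$$f_1=|W_1|,\qquad f_2=|W_2|,\qquad a=|W_1\cap W_2|,\qquad u=|W_1\cup W_2|,$$

and define

$$\mathcal R=\frac au,\qquad \mathcal S=\frac{a}{\sqrt{f_1f_2}},\qquad z=\sqrt{\frac{f_1}{f_2}}+\sqrt{\frac{f_2}{f_1}}=\frac{f_1+f_2}{\sqrt{f_1f_2}}.$$

Both similarities lie in $[0,1]$.

**Theorem 1** (Shrivastava and Li [8]). *Every pair of nonempty sets satisfies*

$$\mathcal S^2\le\mathcal R\le\frac{\mathcal S}{2-\mathcal S}.\tag{1}$$

**Tightness.** *Let $L,U:[0,1]\to\mathbb R$ be continuous, and suppose that $L(\mathcal S)\le\mathcal R\le U(\mathcal S)$ for all pairs and all $D$. Then $L(s)\le s^2$ and $U(s)\ge\frac{s}{2-s}$ for every $s\in[0,1]$.*

**Data dependent bound.** *Every pair with $z\le z^*$ satisfies*

$$\frac{\mathcal S}{z^*-\mathcal S}\le\mathcal R\le\frac{\mathcal S}{2-\mathcal S}.\tag{2}$$

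**Proof:** Given in full in Appendix A. $\square$

As in [8], tightness concerns sets of arbitrary size. This is necessary, because $\mathcal S$ takes only finitely many values for a fixed $D$.

Table 1 shows the idea. Slide an overlap of length $a$ along a union of length $u$. The resemblance never changes. The cosine is largest at the ends, where the sets are nested, and smallest in the middle, where they have equal size.

**Table 1:** All pairs with $a=2$ and $u=6$, up to relabeling. Every row has $\mathcal R=1/3$.

| $W_1$ | $W_2$ | $f_1f_2$ | Equality in (1) |
|---|---|---|---|
| `110000` | `111111` | 12 | lower bound |
| `111000` | `011111` | 15 | |
| `111100` | `001111` | 16 | upper bound |
| `111110` | `000111` | 15 | |
| `111111` | `000011` | 12 | lower bound |

## 3 Consequences for Locality Sensitive Hashing

For completeness, we recover the hashing guarantees of [8]. These deductions follow that paper.

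**Definition.** Let $0<S_0\le1$ and $0<c<1$. A random hash function is *$(S_0,cS_0,p_1,p_2)$-sensitive* for cosine if pairs with $\mathcal S\ge S_0$ collide with probability at least $p_1$, and pairs with $\mathcal S\le cS_0$ collide with probability at most $p_2$. The associated exponent is $\rho=\log p_1/\log p_2$.

### 3.1 MinHash and Cosine Similarity

MinHash sends $W$ to $\min\pi(W)$, where $\pi$ is a uniformly random permutation of $\Omega$. Two sets collide exactly when the element of their union with the smallest image lies in their intersection. That element is uniform on the union, so the collision probability is $\mathcal R$ [1].

**Theorem 2** ([8]). *On nonempty sets, MinHash is $\big(S_0,cS_0,S_0^2,\frac{cS_0}{2-cS_0}\big)$-sensitive for cosine, giving $\rho=\log S_0^2\big/\log\frac{cS_0}{2-cS_0}$.*

**Proof:** The collision probability is $\mathcal R$, and both bounds in (1) increase with $\mathcal S$. $\square$

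This guarantee is useful when $p_1>p_2$, that is, when $c<2S_0/(1+S_0^2)$.

### 3.2 One-Bit Hashes

Composing MinHash with an independent, uniformly random map $\Omega\to\{0,1\}$ gives collision probability $\mathcal R+\frac{1-\mathcal R}{2}=\frac{1+\mathcal R}{2}$, as in [2]. The parity bit used in [8] has this collision probability in the sparse limit [7].

**Theorem 3** ([8]). *A hash with collision probability $\frac{1+\mathcal R}{2}$ is $\big(S_0,cS_0,\frac{1+S_0^2}{2},\frac1{2-cS_0}\big)$-sensitive for cosine, giving $\rho=\log\frac{2}{1+S_0^2}\big/\log(2-cS_0)$.*

**Proof:** Apply the increasing map $p\mapsto\frac{1+p}{2}$ to the two bounds on $\mathcal R$ from Theorem 2. $\square$

## 4 Comparisons With Earlier Proofs

### 4.1 The Original Proof

The appendix of [8] proves tightness and leaves (1) to the reader. The main text supplies $\mathcal R=\mathcal S/(z-\mathcal S)$, $z\ge2$, and $r=f_2/f_1\le1/\mathcal S^2$. To finish the lower bound, one assumes $r\ge1$ by symmetry, checks that $\sqrt r+1/\sqrt r$ increases in that range, and substitutes $z\le\mathcal S+1/\mathcal S$.

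Tightness is then a further argument with two families of examples. One has rational cosines and the other has square roots of rationals as cosines. Each family needs its own passage to the limit.

### 4.2 The Shortest Combination of Known Arguments

The shortest earlier route we know obtains the lower bound from Kosub's inequality, which for sets reduces to $(f_1-a)(f_2-a)\ge0$. It obtains the upper bound from the arithmetic–geometric mean inequality. Each of these is one line, and we do not claim to shorten either in isolation. That route must still be followed by the tightness argument of [8].

| Part | Earlier route | This proof |
|---|---|---|
| Bounds | two separate inequalities | the range of one parabola |
| Extremal pairs | two families, chosen and evaluated afterwards | the endpoints and vertex, already evaluated |
| Limits | two, over different dense sets | one, over the rationals |

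Our extremal pairs are of the same kinds as in [8], namely nested pairs and pairs of equal size. Indexing them by $\mathcal R$ places both kinds over the same rational number, which is why one limit suffices. The one-line proof of (2) is that of [8].

## 5 Conclusion

Theorem 1 bounds resemblance at a given cosine, which is the form needed for hashing. It is easier to prove in the opposite direction. Fixing the intersection and union sizes fixes $f_1+f_2$, and the theorem reduces to finding the least and greatest product of two numbers with a given sum in a given interval.

## A Proof of Theorem 1

**Bounds.** If $a=0$, all terms of (1) vanish. So fix integers $1\le a\le u$. Number the elements of $W_1\setminus W_2$ first, then those of $W_1\cap W_2$, then those of $W_2\setminus W_1$. Up to this relabeling, the pairs with the given $a$ and $u$ are exactly

$$W_1=\{1,\dots,k\},\qquad W_2=\{k-a+1,\dots,u\},\qquad k=a,\dots,u.$$

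They have $\mathcal R=a/u$ and $\mathcal S=a/\sqrt{k(a+u-k)}$. On $[a,u]$, the parabola $k(a+u-k)$ has its minimum $au$ at the endpoints and its maximum $(a+u)^2/4$ at the midpoint. Hence

$$\frac{2\mathcal R}{1+\mathcal R}=\frac{2a}{a+u}\ \le\ \mathcal S\ \le\ \frac{a}{\sqrt{au}}=\sqrt{\mathcal R}.\tag{3}$$

Solving each inequality for $\mathcal R$ gives (1).

**Tightness.** Write any rational $t\in(0,1]$ as $a/u$ with $a$ and $u$ even. The midpoint is then an integer, so both ends of (3) are attained by pairs with $\mathcal R=t$. Therefore

$$L(\sqrt t)\ \le\ t\ \le\ U\!\left(\frac{2t}{1+t}\right).$$

By continuity, this holds for all $t\in[0,1]$. Taking $t=s^2$ on the left gives $L(s)\le s^2$. Taking $t=\frac{s}{2-s}$ on the right gives $U(s)\ge\frac{s}{2-s}$.

**Data dependent bound.** Since $f_1+f_2-a=u$, we have $z-\mathcal S=u/\sqrt{f_1f_2}>0$. Thus $\mathcal R=\frac{\mathcal S}{z-\mathcal S}\ge\frac{\mathcal S}{z^*-\mathcal S}$. The upper bound in (2) is part of (1). $\square$
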